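\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tP}{\mathtt{P}}
\newcommand{\tQ}{\mathtt{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\err}{err}

\title{Minimum Description Length Networks\\ Can Be Hijacked by Corrupted Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far an adversary can steer the minimum description length (MDL) neural network by changing training labels. The data come from a short program, the adversary sees the sample, and the learner returns an interpolating ReLU network with the fewest bits. Let $\alpha$ be the distribution of the label changes in the training set, and $\beta$ the distribution of the network's errors on new inputs. We prove that the asymptotically attainable pairs are exactly those with $D(\alpha\|\beta)\le H(\alpha)$. For binary labels, flipping just over $11\%$ of them makes the network no better than a coin. If one-way functions exist, no efficient test can tell these flips from independent noise. When the number $B$ of possible labels is large, changing a fraction $t/\ln B$ of the labels forces the network to agree with \emph{any short program the adversary chooses} on a fraction $1-e^{-t}$ of all inputs, and this is optimal. For primality testing on $\{1,\dots,N\}$ with labels up to $N^2$, a fraction $2.5/\ln N$ of the labels suffices to reverse $99\%$ of the answers. The same law $D\le H$ governs the shortest interpolating program, and both the smallest and the typical interpolating binary threshold network.
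\end{abstract}

\section{Introduction}

Occam's razor gives one of the few general explanations of why a network that fits its training data should predict well. Chatterjee and Sudijono \cite{CS24} developed this explanation for ReLU networks. They showed that if the labels are produced by a short program, then the interpolating network of minimum description length generalizes. They also allowed a fraction $\rho$ of the labels to be changed arbitrarily, and proved an error bound of order $\rho\ln B$, where $B$ bounds the labels and the variables of the program. Together with results for i.i.d.\ noise \cite{MS23,HHV24}, this suggests that the shortest explanation of corrupted data is essentially the true program followed by a list of exceptions.

In this paper we show that this picture fails when the corruptions are chosen after seeing the sample, and we find the exact law that replaces it. An interpolator has to store the information in the corrupted labels, and the adversary decides what that information is. It can arrange for the stored bits to describe a second predictor, which agrees with the true program on the clean training points and behaves differently elsewhere. Every shortest interpolator is then forced to imitate this predictor.

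\subsection{Main Results}

We use the network descriptions of \cite{CS24}, and measure their length in bits instead of symbols. The two lengths differ by a factor of at most six, so the guarantees of \cite{CS24} hold for both. Exact results are sensitive to this choice, and Section~\ref{sec:symbols} gives the weaker results that we can prove for the symbol count.

Suppose that $n$ uniform inputs are labeled by a short program $\tP$ with values in $\{0,\dots,B-1\}$. The \emph{residual} of a label $y$ at an input $x$ is $y-\tP(x)$ modulo $B$. Write $\alpha$ for the empirical distribution of the residuals of the corrupted labels, and $\beta$ for the distribution of the residual of the learned network at a new input. Let $H$ denote entropy and $D$ relative entropy.

\begin{theorem}[Thms.~\ref{thm:region} and \ref{thm:hidden}, simplified]
Fix $B$ and let $n\to\infty$. An adversary can force every MDL interpolator to have approximately the pair $(\alpha,\beta)$ if and only if
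\[
D(\alpha\|\beta)\le H(\alpha).
\]
The attack takes polynomial time. If one-way functions exist, the corrupted dataset can be made computationally indistinguishable from one with independent label noise.
\end{theorem}

In particular, if a fraction $\rho\le 1-1/B$ of the labels may be changed, the worst-case test error converges to the solution $q>\rho$ of
\begin{equation}\label{eq:law}
\kl(\rho\|q)=h(\rho)+\rho\log(B-1).
\end{equation}
Here $h$ and $\kl$ are the binary entropy and relative entropy, and $\log$ is to base two. For $B=2$ the solution behaves like $\rho\ln(1/\rho)$ near zero, and reaches $1/2$ when $h(\rho)=1/2$, that is, at $\rho\approx0.110$.

As $B$ grows, the solution of \eqref{eq:law} tends to one. Our second result treats this regime, which contains the noisy primality example of \cite{CS24}. There the adversary can dictate what the network computes.

\begin{theorem}[Thm.~\ref{thm:hijack}, simplified]
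Let $B\ge n^3$, and let $\tQ$ be any short program. By changing $tn/\ln B$ labels, an adversary can force every MDL interpolator to agree with $\tQ$ on a fraction $1-e^{-t}-o(1)$ of all inputs. No adversary with this budget can cause test error above $1-e^{-t}+o(1)$.
\end{theorem}

So the factor $\ln B$ is necessary, and a vanishing fraction of bad labels can cause catastrophic overfitting. Giving up interpolation does not by itself repair this. Two-part MDL, with any fixed weight on the description length, is also hijacked by $O(n/\ln B)$ labels (Theorem~\ref{thm:twopart}).

The upper bounds follow from efficient memorization and a union bound. The lower bounds are the main contribution. It is not enough to exhibit a short network that predicts badly, since an unknown and slightly shorter network might predict well. We construct labels that are fitted by a bad network of about $\tau$ bits, and for which \emph{each fixed function} far from that network fits with probability much smaller than $2^{-\tau}$. This rules out all competitors at once, without any analysis of their structure.

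\subsection{Related Work}

\paragraph{Tempered Overfitting of Short Interpolators}
The terms benign, tempered and catastrophic are from \cite{MSA22}. Manoj and Srebro \cite{MS23} studied the shortest interpolating program for i.i.d.\ binary data with noise rate $\rho$. Its limiting expected error on noisy test labels is at most $1-2^{-h(\rho)}$, which is below $1/2$ for every $\rho<1/2$. For independent flips, its limiting expected error on clean labels is $\rho$. Harel et al.\ \cite{HHV24} proved the same bounds for the smallest and for a random interpolating binary threshold network. In these papers the noise cannot depend on the rest of the sample. The corruption model of \cite[Section 7]{CS24} allows such dependence, and gives an upper bound only.

Gr\"unwald and Langford \cite{GL07} showed that MDL can be inconsistent under misspecification, and Zhu and Srebro \cite{ZS25} found its exact worst-case error along the regularization path. Their lower bounds choose an unfavorable prior along with the distribution. Here the description language, the input distribution and the target are all given, and the adversary chooses only labels. For connections between weight norms and description length, see \cite{Jac25,Mus26}.

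\paragraph{Data Poisoning}
Learning with adversarial errors goes back to work such as \cite{KL93}, and our adversary is a label-only version of the one in \cite{BEK02}. Paleka and Sanyal \cite{PS22} study how poisoned labels affect the sensitivity of interpolators to perturbed inputs, whereas we study ordinary test error. The undetectable backdoors of \cite{GKVZ22} are planted by a party who controls training. Our adversary has no such control.

\paragraph{Tools}
The union bound is that of \cite{BEHW87}. Reading bits from one weight is a standard device \cite{BMM98}, and memorizing labels through the seed of a hash function follows \cite{MS23,HHV24}. The first attack uses rejection sampling to describe a sample from $\alpha$ with about $D(\alpha\|\beta)$ bits, as in \cite{HJMR10}. Its pseudorandom version is in the spirit of steganography \cite{HLA02}. The second attack uses an approximate membership filter, built by linear algebra as in \cite{DP08}, and a Reed--Solomon code.

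\section{Description Length and Corrupted Data}

\subsection{Description length in bits}

We consider feedforward networks with integer weights and biases and activation $\sigma(x)=\max(x,0)$. In \cite[Section 4]{CS24}, a network is described by a string over ten symbols: the digits $0$ and $1$, a comma, a minus sign, markers $\mathcal I,\mathcal W,\mathcal B$ for inputs, weights and biases, and three symbols for repetition. The string lists the input vector and the layers, with entries in binary. The expression $(\cdots)^{*k}$, where $k$ is a binary numeral, stands for $k$ copies of a substring. The \emph{symbol length} of a network is the length of its shortest description.

\begin{definition}
Split a description into maximal runs of digits and single non-digit symbols, and record the kind of each piece with four bits. For a run of $\ell$ digits, also record $\ell$ with the $2\lfloor\log\ell\rfloor+1$ bits of the Elias code, and then the digits themselves. The \emph{bit length} $|G|$ of a network $G$ is the least number of bits obtained from a description of $G$. An \emph{MDL interpolator} of a dataset is a network of least bit length that fits it exactly.
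\end{definition}

The bit length lies between the symbol length and six times the symbol length. Fewer than $2^{s+1}$ networks have bit length at most $s$.

\subsection{Simple functions}

All limits are taken as the sample size $n$ tends to infinity. The domain and the target may depend on $n$.

A \emph{looped network} is a network written as a list of layers, in which blocks of consecutive layers may be repeated, possibly in a nested way. It has \emph{complexity} at most $c$ if at most $c$ layers and repetitions are written down, all widths are at most $c$, and all entries and repetition counts have at most $c$ digits. Its bit length is then $O(c^4)$. A map between tuples of nonnegative integers is \emph{simple} if it is computed by a looped network of complexity $n^{o(1)}$.

By \cite[Section 3]{CS24}, a simple neural program is computed by a looped network whose complexity is polynomial in the number of statements, the number of variables, and the logarithm of the largest value of a variable. So the program is simple in our sense when these three quantities are $n^{o(1)}$.

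We will use two elementary facts. First, a looped network can carry extra nonnegative coordinates unchanged, by adding an identity block to each layer. Hence two maps can be composed or evaluated side by side at a polynomial cost in complexity. Second, a Boolean circuit acting on the binary digits of an integer gives a network of polynomially related complexity. Indeed, $\sigma(x-2^j+1)-\sigma(x-2^j)=\one\{x\ge2^j\}$ extracts digits, and $\sigma(a+b-1)$ and $\sigma(1-a)$ compute AND and NOT.

\subsection{The corruption model}

We identify the domain $[N]^I$ with $\{0,\dots,M-1\}$, where $M=N^I$, and write $\mu$ for its uniform distribution. The labels lie in $\cY=\{0,\dots,B-1\}$. Throughout, we assume that
\[
M\ge n^{11},\qquad d:=\lceil\log M\rceil=n^{o(1)},\qquad \log B=n^{o(1)},
\]
and that the target $\tP$ is a simple function with values in $\cY$. The exponent $11$ has not been optimized.

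The inputs $X_1,\dots,X_n$ are i.i.d.\ from $\mu$, and are distinct with probability $1-o(1)$. The adversary sees the pairs $(X_i,\tP(X_i))$ and chooses labels $\tilde Y_i\in\cY$. The learner receives the pairs $(X_i,\tilde Y_i)$. The test error of a function $G$ is $\err(G)=\mu(G\ne\tP)$. For $j\in\cY$, put
\begin{align*}
\alpha_j(\tilde Y)&=\tfrac1n\,\#\{i:\tilde Y_i-\tP(X_i)\equiv j \pmod B\},\\
\beta_j(G)&=\mu\{x:G(x)\in\cY,\ G(x)-\tP(x)\equiv j\pmod B\}.
\end{align*}
Then $\err(G)=1-\beta_0(G)$. The entries of $\beta(G)$ sum to less than one if $G$ takes values outside $\cY$. In all cases we write $D(\alpha\|\beta)=\sum_j\alpha_j\log(\alpha_j/\beta_j)$. We also write $h_B(\rho)=h(\rho)+\rho\log(B-1)$.

\section{Storing Tables in a Network}

A \emph{reader} consists of three maps. The first sends the input $x$ to a bit string, called the state. The second updates the state given one further bit. The third sends the state to a label. Given a \emph{table} $T\in\{0,1\}^\tau$, the reader computes a function $F_T(x)$ by performing one update for each bit of $T$. We call the reader simple if its three maps are simple.

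\begin{lemma}\label{lem:table}
If the maps of a reader have complexity at most $c$, then $F_T$ is computed by a network of bit length at most $\tau+(c+\log\tau)^{O(1)}$.
\end{lemma}

\begin{proof}
Let $J=2^\tau$ and $\omega_{\tau+1}=0$. For $j=\tau,\dots,1$, define
\[
\omega_j=(2T_j-1)\,\frac{\omega_{j+1}+J}{2}.
\]
By downward induction, $\omega_j$ is an integer multiple of $2^{j-1}$ with $0<|\omega_j|<J$. Therefore
\[
T_j=\one\{\omega_j>0\}=\sigma(\omega_j)-\sigma(\omega_j-1),\qquad \omega_{j+1}=2|\omega_j|-J.
\]
The network computes the initial state, and creates $J$ by repeating a doubling layer $\tau$ times. It loads the pair $(\sigma(\omega_1),\sigma(-\omega_1))$ from a bias vector. It then repeats $\tau$ times a block that computes $T_j$, updates the state, and replaces the pair by $(\sigma(\omega_{j+1}),\sigma(-\omega_{j+1}))$. This block does not depend on $j$, and uses $J$ as a coordinate and not as a weight. Finally the network applies the output map.

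The numeral $|\omega_1|$ is written once and costs $\tau+O(\log\tau)$ bits. The rest of the description costs $(c+\log\tau)^{O(1)}$ bits.
\end{proof}

Two readers can be run in succession on the concatenation of their tables, and their outputs can be added to each other and to $\tP(x)$ modulo $B$. So the table lengths simply add in such a combination.

\begin{lemma}[Memorization]\label{lem:memory}
Let $\chi:\{0,1\}^\ell\to\cY$ have a Boolean circuit of size $n^{o(1)}$, with $\ell=n^{o(1)}$, and let $r$ be the law of its output on a uniform input. Let $x_1,\dots,x_n$ be distinct inputs, and let $e_1,\dots,e_n$ lie in the support of $r$. Then there are a simple reader and a table $T$ of length at most
\[
\sum_{i=1}^n\log\frac1{r(e_i)}+o(n)
\]
such that $F_T(x_i)=e_i$ for all $i$. In particular, if $B$ is fixed and the $e_i$ have empirical distribution $\alpha$, then length $nH(\alpha)+o(n)$ suffices. The error terms and the complexity of the reader are bounded uniformly in the data.
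\end{lemma}

\begin{proof}
Sort the points and cut them into $\lceil n/d^2\rceil$ consecutive blocks of at most $d^2$ points. For a block $a$, let $p_a=\prod_{i\in a}r(e_i)\ge2^{-\ell d^2}$.

Take a binary field whose elements have $n^{o(1)}$ bits, enough to encode all pairs $(z,x)$ with $1\le z\le 2n\cdot2^{\ell d^2}$. Let $\Phi$ be a uniformly random polynomial of degree less than $2d^2$ over this field. Its values at any $2d^2$ distinct points are independent and uniform. Say that $z$ \emph{works} for block $a$ if $\chi(\Phi(z,x_i))=e_i$ for all $i\in a$, where $\chi$ reads the first $\ell$ bits. As $z$ varies, these events have probability $p_a$ and are pairwise independent. By Chebyshev's inequality, the chance that no $z\le\lceil2n/p_a\rceil$ works is at most $1/(2n)$. We may therefore fix $\Phi$ so that every block has a working seed $z_a\le\lceil 2n/p_a\rceil$.

For each block, the table lists its largest point, the number of digits of $z_a$, and $z_a$. This takes $\log(1/p_a)+O(d)$ bits, and the overhead sums to $O(n/d)=o(n)$. The reader keeps the seed $z$ of the first block whose largest point is at least $x$, and outputs $\chi(\Phi(z,x))$. If there is no such block it outputs $0$.

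For the last claim, take $\ell=\lceil\log(Bn)\rceil$ and divide $\{0,1\}^\ell$ into $B$ intervals, of which the $j$th has at least $\alpha_j(2^\ell-B)$ elements. Then $r(j)\ge(1-1/n)\alpha_j$.
\end{proof}

\section{The Exact Effect of Corrupted Labels}

In this section $B\ge2$ is fixed. The following is our main theorem.

\begin{theorem}\label{thm:region}
Let $\e>0$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, for every $\tilde Y\in\cY^n$, every MDL interpolator $G$ of $(X_i,\tilde Y_i)_{i\le n}$ satisfies
\[
D\big(\alpha(\tilde Y)\,\|\,\beta(G)\big)\le H\big(\alpha(\tilde Y)\big)+\e .
\]
\item[(b)] Let $\alpha,\beta$ be probability vectors on $\cY$ with $D(\alpha\|\beta)\le H(\alpha)$. There is a randomized polynomial-time adversary such that, for all large $n$, with probability at least $1-\e$ we have $\|\alpha(\tilde Y)-\alpha\|_\infty\le\e$, and every MDL interpolator $G$ satisfies $\|\beta(G)-\beta\|_\infty\le\e$.
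\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:worst}
Let $0<\rho\le1-1/B$. The largest test error of an MDL interpolator, over all ways of changing at most $\rho n$ labels, converges in probability to the unique $q_B(\rho)\in(\rho,1)$ with $\kl(\rho\|q_B(\rho))=h_B(\rho)$.
\end{corollary}

\begin{proof}
Suppose that a fraction $\rho'\le\rho$ of the labels is changed, and that $q=\err(G)\ge\rho$. By the log-sum inequality and part (a),
\[
\kl(\rho\|q)\le\kl(\rho'\|q)\le D\big(\alpha(\tilde Y)\|\beta(G)\big)\le h_B(\rho')+\e\le h_B(\rho)+\e.
\]
This gives the upper bound. For the lower bound, take $\rho'$ slightly below $\rho$. Let $\alpha_0=1-\rho'$ and $\beta_0=1-q_B(\rho')$, and spread the remaining mass of each vector evenly. Then $D(\alpha\|\beta)=H(\alpha)$. Apply part (b) with small $\e$, and use the continuity of $q_B$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{thm:region}(a)]
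Fix a function $G$ and a possible empirical distribution $\alpha$. There are at most $2^{nH(\alpha)}$ strings with this empirical distribution, so
\begin{equation}\label{eq:types}
\Prob\big(\text{the residuals of $G$ on the sample have distribution }\alpha\big)\le2^{-nD(\alpha\|\beta(G))}.
\end{equation}
Suppose the inputs are distinct. By Lemmas \ref{lem:table} and \ref{lem:memory}, any labels with $\alpha(\tilde Y)=\alpha$ have an interpolator of bit length at most $n(H(\alpha)+\e/2)$, once $n$ is large. Sum \eqref{eq:types} over all networks of at most this length with $D(\alpha\|\beta(G))>H(\alpha)+\e$, and then over all $\alpha$. The total is at most $(n+1)^B2^{1-\e n/2}=o(1)$.
\end{proof}

\subsection{The attack}

We now prove part (b). The function $D(\alpha\|\beta)-H(\alpha)$ is jointly convex, and is negative when both vectors are uniform. By mixing in a little of the uniform distribution and then rounding, we may assume that $\alpha$ is rational, that $\beta$ is dyadic, that all their entries are positive, and that
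\[
\kappa:=D(\alpha\|\beta)<H:=H(\alpha).
\]
Fix a small $\delta>0$. Choose $\theta\in(0,1)$ so small that
\begin{equation}\label{eq:c}
c:=\min\Big\{H-\kappa-\log(1+B\theta),\ \min_j\alpha_j\cdot\log\frac1{1-\delta}\Big\}>0.
\end{equation}
Let $m_0$ be a large constant, chosen last. Let $A$ be the power of two for which $m:=n/A$ lies in $[m_0,2m_0)$. Implied constants below may depend on $\alpha,\beta,\delta,\theta$, but not on $m$ or $n$.

Call a string $e$ over $\cY$ \emph{typical} if each symbol $j$ occurs in it between $\alpha_jm-m^{2/3}$ and $\alpha_jm+m^{2/3}$ times. A typical string has $\prod_i\alpha_{e_i}\ge2^{-mH-O(m^{2/3})}$, so there are at most $2^{mH+O(m^{2/3})}$ typical strings of any given length. Also, the likelihood ratio $L(e)=\prod_i\alpha_{e_i}/\beta_{e_i}$ of a typical string is bounded by a power of two $\Lambda=2^{\kappa m+O(m^{2/3})}\ge1$. Put
\[
b=\lceil\log(m\Lambda)\rceil=\kappa m+O(m^{2/3}),\qquad Z=2^b.
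\]

\paragraph{The bad predictors}
Since $\beta$ is dyadic, there are a power of two $V$ and a map $v\mapsto(u_1,\dots,u_Z)\in\cY^Z$ that sends a uniform $v\in\{0,\dots,V-1\}$ to $Z$ independent samples from $\beta$. The numbers $Z$ and $V$ stay bounded as $n\to\infty$. For an input $x$, define
\[
v(x)=x\bmod V,\qquad a(x)=\lfloor x/V\rfloor\bmod A,
\]
and write $u_z(x)$ for the value of $u_z$ at $v(x)$. We call $a(x)$ the \emph{bucket} of $x$.

We may assume that $AV$ divides $M$, because discarding the last $M\bmod AV$ inputs changes the law of the whole sample by $O(nAV/M)=o(1)$. Then each bucket has mass $1/A$. Under the uniform distribution $\mu_a$ on bucket $a$, the variables $u_1,\dots,u_Z$ are independent with law $\beta$.

A table $T$ of $Ab$ bits specifies one \emph{seed} $z_a\in[Z]$ for each bucket. A simple reader computes
\[
F_T(x)=\tP(x)+u_{z_{a(x)}}(x)\bmod B.
\]
For every table we have $\beta(F_T)=\beta$.

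\paragraph{Choosing the labels}
The adversary treats the buckets separately, with independent coins. Suppose that bucket $a$ contains the sample points $x_1,\dots,x_{m'}$.
\begin{enumerate}
\item Draw a string $e$ of length $m'$ with independent entries of law $\alpha$.
\item If $e$ is typical, examine $z=1,\dots,Z$ in turn. Let $e^z=(u_z(x_1),\dots,u_z(x_{m'}))$, and accept $z$ with probability $\one\{e^z\text{ is typical}\}\,L(e^z)/\Lambda$.
\item If some seed is accepted, the bucket \emph{succeeds}. Let $z_a$ be the first accepted seed, and give the points the residuals $e^{z_a}$. Otherwise the bucket \emph{fails}. In that case set $z_a=1$, and give the points the residuals $e$.
\end{enumerate}
This takes polynomial time.

Condition on the buckets $a(X_1),\dots,a(X_n)$. The strings $e^z$ are independent with law $\beta^{\otimes m'}$, so an accepted string has law $\alpha^{\otimes m'}$ conditioned on being typical. It replaces a string with the same conditional law. Hence
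\begin{equation}\label{eq:iid}
\text{the $n$ residuals are independent with law $\alpha$,}
\end{equation}
and $\alpha(\tilde Y)\to\alpha$ in probability.

\paragraph{A short interpolator}
Without the conditioning, the number of occurrences of $j$ in $e$ is binomial with mean $\alpha_jm$. By Chebyshev's inequality, $e$ is atypical with probability at most $Bm^{-1/3}$. Given $m'$, let $p$ be the probability that $e$ is typical. The chance that $e$ is typical and no seed is accepted is
\[
p(1-p/\Lambda)^Z\le pe^{-pm}\le1/m.
\]
Put $\eta=m^{-1/6}$. Let $\mathcal E$ be the event that the inputs are distinct and at most $\eta A$ buckets fail. Markov's inequality gives $\Prob(\mathcal E)\ge1-(B+1)\eta-o(1)$.

A successful bucket contains at least $m-Bm^{2/3}$ sample points, and $F_T$ fits all of them. So on $\mathcal E$, the differences $\tilde Y_i-F_T(X_i)$ vanish outside a fraction $\eta+Bm^{-1/3}$ of the sample. Memorize these differences modulo $B$ by Lemma~\ref{lem:memory}, and add the result to $F_T$. By Lemma~\ref{lem:table}, this gives an interpolator of bit length at most
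\begin{equation}\label{eq:short}
Ab+n\,h_B(\eta+Bm^{-1/3})+o(n)\le n(\kappa+c\delta/4),
\end{equation}
provided that $m_0$, and then $n$, are large.

\subsection{No competitor does better}

\begin{proposition}\label{prop:rigid}
If $m_0$ is large, then for every fixed function $G$ on the domain,
\begin{equation}\label{eq:rigid}
\Prob\big(\mathcal E,\ G\text{ interpolates},\ \mu(G\ne F_T)>2\delta+\eta\big)\le2^{-n(\kappa+c\delta/2)}.
\end{equation}
\end{proposition}

\begin{proof}
Let $g(x)$ be the residual of $G(x)$, with a dummy value when $G(x)\notin\cY$. Condition on $a(X_1),\dots,a(X_n)$. The buckets are then independent, and the points in bucket $a$ are i.i.d.\ from $\mu_a$. Fix a bucket $a$, and put
\[
g_j=\mu_a(g=j),\qquad p_z(j)=\mu_a(g=j,\ u_z=j)\le\beta_j.
\]

Let $\pi_z$ be the probability that the bucket succeeds with seed $z$ and that $G$ fits its labels. On this event $e^z$ is typical and $g=u_z$ at each sample point of the bucket. So for any numbers $r_j\ge p_z(j)$ with $|\log r_j|=O(1)$,
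\begin{equation}\label{eq:seed}
\pi_z\le\sum_{e\text{ typical}}\ \prod_{i=1}^{m'}p_z(e_i)\le2^{\,m(H+\sum_j\alpha_j\log r_j)+O(m^{2/3})}.
\end{equation}
We will use this with the identity $H+\sum_j\alpha_j\log\beta_j=-\kappa$.

Call $z$ \emph{exceptional} if $p_z(j)>\beta_j(g_j+\theta)$ for some $j$. For fixed $j$, the functions $\one\{u_z=j\}-\beta_j$ are orthogonal in $L^2(\mu_a)$ and have norm at most one. Bessel's inequality, applied to $\one\{g=j\}$, gives
\[
\sum_{z=1}^Z\big(p_z(j)-\beta_jg_j\big)^2\le1.
\]
Thus there are at most $\sum_j(\theta\beta_j)^{-2}=O(1)$ exceptional seeds, whatever the function $G$ is.

For a seed that is not exceptional, take $r_j=\beta_j(g_j+\theta)$ in \eqref{eq:seed}. Jensen's inequality gives
\[
\sum_j\alpha_j\log(g_j+\theta)\le-H+\log(1+B\theta).
\]
There are at most $Z=2^{\kappa m+O(m^{2/3})}$ such seeds. By \eqref{eq:c},
\begin{equation}\label{eq:generic}
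\sum_{z\text{ not exceptional}}\pi_z\le2^{-m(H-\log(1+B\theta))+O(m^{2/3})}\le2^{-(\kappa+c)m+O(m^{2/3})}.
\end{equation}

For an exceptional seed, the choice $r_j=\beta_j$ gives $\pi_z\le2^{-\kappa m+O(m^{2/3})}$. Call $z$ \emph{far} if $\mu_a(g\ne u_z)>\delta$. A far seed has $\sum_jp_z(j)<1-\delta$, so $p_z(j)<(1-\delta)\beta_j$ for some $j$. Taking $r_j=(1-\delta)\beta_j$ for this one $j$ improves the bound to $\pi_z\le2^{-(\kappa+c)m+O(m^{2/3})}$. Combining these estimates with \eqref{eq:generic}, we obtain
\begin{align*}
\Prob(a\text{ succeeds, $G$ fits it})&\le2^{-\kappa m+O(m^{2/3})},\\
\Prob(a\text{ succeeds with a far seed, $G$ fits it})&\le2^{-(\kappa+c)m+O(m^{2/3})}.
\end{align*}

On the event in \eqref{eq:rigid}, at least $(1-\eta)A$ buckets succeed. The failed buckets contribute at most $\eta$ to $\mu(G\neq F_T)$, and the successful buckets whose seeds are not far contribute at most $\delta$. So more than $\delta A$ buckets succeed with a far seed. There are $3^A$ ways to sort the buckets into these three kinds. By independence, the probability in \eqref{eq:rigid} is at most
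\[
3^A\,2^{-\kappa m(1-\eta)A-c\delta mA+O(m^{2/3})A}=2^{-n(\kappa+c\delta-O(m^{-1/6}))}.
\]
This proves the claim for large $m_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:region}(b)]
On $\mathcal E$, every MDL interpolator has bit length at most $n(\kappa+c\delta/4)$, by \eqref{eq:short}. The sum of \eqref{eq:rigid} over all networks of at most this length is at most $2^{1-nc\delta/4}$. So with probability at least $1-(B+1)\eta-o(1)$, every MDL interpolator satisfies $\mu(G\ne F_T)\le2\delta+\eta$. Since $\beta(F_T)=\beta$, it suffices to take $\delta$ small and $m_0$ large.
\end{proof}

\subsection{The attack can be hidden}

By \eqref{eq:iid}, the residuals already have the law of independent noise. Only their dependence on the last digits of the inputs can reveal the attack, and this dependence can be masked.

\begin{theorem}\label{thm:hidden}
Assume that one-way functions secure against polynomial-size circuits exist. Let $\alpha,\beta$ be probability vectors with positive rational entries and $D(\alpha\|\beta)<H(\alpha)$. Then the adversary in Theorem~\ref{thm:region}(b) can be chosen so that every family of polynomial-size circuits has advantage $o(1)$ in distinguishing $(X_i,\tilde Y_i)_{i\le n}$ from
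\[
\big(X_i,\ \tP(X_i)+\xi_i\bmod B\big)_{i\le n},
\]
where the $\xi_i$ are i.i.d.\ from $\alpha$ and independent of the inputs.
\end{theorem}

\begin{proof}
The assumption gives pseudorandom functions \cite{HILL99,GGM86}. These are keyed functions, computable in time polynomial in the key length, that polynomial-size oracle circuits cannot distinguish from a uniformly random function. Let $\psi:\{0,1\}^d\to\{0,\dots,V-1\}$ be such a function, with a random key of length $\lceil n^\nu\rceil$ for a small constant $\nu>0$. Run the attack with
\[
v(x)=x+\psi(\lfloor x/V\rfloor)\bmod V.
\]

For every fixed key, $v$ is still uniform on each bucket. The reader for $F_T$ now has complexity $n^{O(\nu)}$, so the overhead in Lemma~\ref{lem:table} is $o(n)$ when $\nu$ is small. The proof of Theorem~\ref{thm:region}(b) therefore applies for every key.

The adversary runs in polynomial time and uses $\psi$ only as an oracle. Replacing $\psi$ by a random function thus changes the acceptance probability of any polynomial-size test by $o(1)$. With probability $1-o(1)$, the numbers $\lfloor X_i/V\rfloor$ are distinct. For a random function, the $v(X_i)$ are then independent and uniform even after conditioning on all of $X_1,\dots,X_n$. Hence \eqref{eq:iid} holds conditionally on the inputs, as required.
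\end{proof}

\section{Hijacking with a Vanishing Fraction of the Labels}

We now assume that $B\ge n^3$. A single label then carries many bits, and $o(n)$ labels can hold a table of order $n$ bits.

\begin{theorem}\label{thm:hijack}
Fix $t>0$, and allow the adversary to change $k=\lfloor tn/\ln B\rfloor$ labels.
\begin{enumerate}
\item[(a)] For each $\e>0$, with probability $1-o(1)$, every MDL interpolator of every such corruption has test error at most $1-e^{-t}+\e$.
\item[(b)] Let $\tQ$ be any simple function with values in $\cY$, and let $\gamma\in(e^{-t},1)$ be dyadic. There is an adversary such that, with probability $1-o(1)$, every MDL interpolator $G$ satisfies
\[
\mu(G=\tQ)\ge1-\gamma-o(1).
\]
If $1/\gamma$ is a power of two, the adversary runs in polynomial time, given the values of $\tQ$ on the sample.
\end{enumerate}
In particular, taking $\tQ=\tP+1\bmod B$, the worst-case test error converges in probability to $1-e^{-t}$.
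\end{theorem}

\begin{proof}[Proof of (a)]
Let $\zeta=2^{-\lceil\log\log B\rceil}$. Let $\chi$ output $0$ with probability $1-\zeta$, and otherwise output a uniform $\lceil\log B\rceil$-bit number reduced modulo $B$. Its law satisfies $r(0)\ge1-\zeta$ and $r(j)\ge\zeta/(2B)$. By Lemmas \ref{lem:table} and \ref{lem:memory}, if the inputs are distinct then every allowed corruption has an interpolator of bit length at most
\[
n\log\frac1{1-\zeta}+k\log\frac{2B}\zeta+o(n)=\frac{tn}{\ln2}+o(n).
\]
There are at most $e^{tn+o(n)}$ such networks. An interpolator agrees with $\tP$ on at least $n-k$ sample points. For a fixed network with error above $1-e^{-t}+\e$, where we may assume $\e<e^{-t}$, this has probability at most $\binom nk(e^{-t}-\e)^{n-k}$. Since $k=o(n)$, the union bound tends to zero.
\end{proof}

\begin{proof}[Proof of (b)]
Put
\[
\tau=\lceil n\log(1/\gamma)+\log n\rceil,\qquad b=\lfloor\log B\rfloor,\qquad k_0=\lceil\tau/b\rceil,\qquad w=\lceil\sqrt n\,\rceil.
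\]
Then $k_0=(1+o(1))\,n\ln(1/\gamma)/\ln B$ and $w=o(k_0)$, so $k_0+w\le k$ for large $n$.

\emph{Dividing the sample.} Call the last $w$ sample points \emph{witnesses}. Among the others, call the $k_0$ smallest \emph{carriers}, and the remaining $n'$ points \emph{clean}. Let $x^*$ be the largest carrier. With probability $1-o(1)$, we have $x^*\le2k_0M/n=o(M)$, the carriers are distinct modulo $2^b$, and all clean points exceed $x^*$. Condition on this event and on the indices and values of the carriers. The clean points are then i.i.d.\ uniform on $\{x^*+1,\dots,M-1\}$. The witnesses are i.i.d.\ from $\mu$, independently of the clean points.

\emph{A filter for the clean points.} Let $K$ be a binary field with $n^3\le|K|<2n^3$, and let $\Gamma$ consist of its first $\gamma|K|$ elements, ordered as bit strings. Read the last $3\log|K|$ digits of $x$ as a triple $(v_0,v_1,v_2)\in K^3$. For $T\in\{0,1\}^\tau$, say that $x$ \emph{passes} $T$ if
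\[
v_1\sum_{j=1}^\tau T_jv_0^{\,j-1}+v_2\in\Gamma.
\]
The triples of the clean points are jointly within $O(n|K|^3/M)=o(1)$ of independent uniform triples in total variation. The table will depend on the clean points only through these triples, so we may treat them as exactly uniform.

A uniform triple passes a given table with probability $\gamma$. For two different tables, the sums over $j$ coincide with probability at most $\tau/|K|$. When they differ, the two tested field elements are independent and uniform. So a uniform triple passes both tables with probability at most $\gamma^2+\tau/|K|$.

Let $S$ be the number of tables passed by all clean points. Then $\E S=2^\tau\gamma^{n'}\ge n$, and
\[
\frac{\operatorname{Var}S}{(\E S)^2}\le\frac1n+\Big(1+\frac{\tau}{\gamma^2|K|}\Big)^{n}-1=o(1).
\]
Hence the event $\mathcal F=\{S\ge\E S/2\}$ has probability $1-o(1)$. The adversary picks $T$ uniformly among these $S$ tables, and changes nothing if $S=0$. For every fixed table $T'$,
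\begin{equation}\label{eq:flat}
\Prob(\mathcal F,\ T=T')\le\gamma^{n'}\cdot\frac2{\E S}=2^{1-\tau}.
\end{equation}
If $1/\gamma$ is a power of two, then $\Gamma$ is a subspace over $\mathbb F_2$. The conditions on $T$ are then affine, and $T$ can be sampled by Gaussian elimination.

\emph{The labels.} Cut $T$ into $k_0$ blocks of $b$ bits, padding with zeros. Let $R_T$ be the polynomial over $\mathbb F_{2^b}$ of degree less than $k_0$ with these coefficients. We regard its values as labels. Define
\[
F_T(x)=\begin{cases}
R_T(x\bmod2^b)&\text{if }x\le x^*,\\
\tP(x)&\text{if }x>x^*\text{ and $x$ passes }T,\\
\tQ(x)&\text{otherwise,}
\end{cases}
\]
and set $\tilde Y_i=F_T(X_i)$. Only carriers and witnesses have their labels changed. For every $T$ we have $\mu(F_T=\tQ)\ge1-\gamma-o(1)$.

Both polynomials can be evaluated in one pass over $T$, by keeping a running sum and a running power. So $F_T$ has a simple reader. By Lemma~\ref{lem:table}, every MDL interpolator has bit length at most $\tau+\Delta$, for a deterministic $\Delta=n^{o(1)}$.

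\emph{Ruling out competitors.} Fix a network $G$. A polynomial of degree less than $k_0$ is determined by its values at the carriers. So there is at most one table $T_G$ for which $G$ fits the carriers' labels. Suppose that $G$ interpolates and $\mu(G\ne F_T)>\delta$. Then $T=T_G$, and all the witnesses avoid the fixed set $\{G\neq F_{T_G}\}$, which has mass greater than $\delta$. The witnesses are independent of $(T,\mathcal F)$, so \eqref{eq:flat} gives
\begin{equation}\label{eq:witness}
\Prob\big(\mathcal F,\ G\text{ interpolates},\ \mu(G\ne F_T)>\delta\big)\le2^{1-\tau}(1-\delta)^w.
\end{equation}
Take $\delta=n^{-1/4}$, and sum over all $G$ with $|G|\le\tau+\Delta$. The total is at most $2^{\Delta+2}e^{-n^{1/4}}=o(1)$. So with probability $1-o(1)$, every MDL interpolator agrees with $F_T$ outside a set of mass $n^{-1/4}$.
\end{proof}

The same attack defeats a learner that is allowed to make training errors. For $\lambda>0$, \emph{two-part MDL} minimizes
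\[
\lambda|G|+\log\binom n{j}+j\log(B-1),
\]
where $j$ is the number of training errors of $G$. The last two terms are the cost of listing the errors and their correct values.

\begin{theorem}\label{thm:twopart}
Fix $\lambda,\e>0$ and a simple function $\tQ$ with values in $\cY$. An adversary can change $O_{\lambda,\e}(n/\ln B)$ labels so that, with probability $1-o(1)$, every two-part MDL network agrees with $\tQ$ on a fraction at least $1-\e$ of the inputs.
\end{theorem}

\begin{proof}
Run the preceding attack with a dyadic $\gamma<\e/2$, and put $\delta=\e/2$. This time use $k_1=\lceil\lambda+3\rceil k_0$ carriers and $w=\lceil(16+8\lambda)k_1/\delta\rceil$ witnesses, keeping the degree of $R_T$ below $k_0$. Both numbers are $O_{\lambda,\e}(n/\ln B)$. The largest carrier is still $o(M)$ with probability $1-o(1)$, and \eqref{eq:flat} holds as before.

Comparison with $F_T$ shows that a minimizer $G$ has objective value at most $\lambda(\tau+\Delta)$. Hence $|G|\le\tau+\Delta$ and, for large $n$, $j\le(\lambda+1)k_0$. So $G$ fits at least $k_0$ carriers. This places $T$ in a list $\mathcal T_G$ of at most $2^{k_1}$ tables, determined by $G$ and the carriers. By \eqref{eq:flat}, each fixed $G$ satisfies
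\[
\Prob(\mathcal F,\ T\in\mathcal T_G)\le2^{k_1+1-\tau}.
\]
A union bound shows that, with probability $1-o(1)$, every minimizer has $|G|>\tau-2k_1$. Its objective value then forces $j\le\lambda(\Delta+2k_1)<\delta w/2$.

If $\mu(G\ne F_T)>\delta$, the Chernoff bound shows that $G$ makes fewer than $\delta w/2$ errors on the witnesses with probability at most $e^{-\delta w/8}\le e^{-2k_1}$. Summing over $|G|\le\tau+\Delta$ gives $2^{\Delta+k_1+2}e^{-2k_1}=o(1)$. So with probability $1-o(1)$, every minimizer satisfies $\mu(G\ne F_T)\le\delta$.
\end{proof}

\section{Examples}

Let $n=\lfloor N^{1/11}\rfloor$ and $I=1$. Any fixed simple neural program whose variables are bounded by a polynomial in $N$ is then a simple function. This includes the tests for primes and for sums of two squares in \cite{CS24}.

\begin{example}[Flipped labels]
Let $\tP$ test primality and let $B=2$. Corollary~\ref{cor:worst} gives the following limiting worst-case errors.
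\[
\begin{array}{l|ccc}
\text{fraction of labels flipped}&1\%&5\%&11\%\\ \hline
\text{test error}&8.4\%&29.8\%&50.0\%
\end{array}
\]
Under the assumption of Theorem~\ref{thm:hidden}, errors arbitrarily close to these arise on data that pass every efficient test for independent noise. For a target with $B=1000$ classes, changing $10\%$ of the labels gives a test error of about $77\%$.
\end{example}

\begin{example}[Replacing the primes by another program]
Let $\tP$ test primality and allow labels below $B=N^2$, as in the noisy example of \cite[Section 7]{CS24}. A fraction $2.5/\ln N$ of the labels corresponds to $t=5$, and we may take $\gamma=2^{-7}>e^{-5}$. With $\tQ=1-\tP$, a polynomial-time adversary makes every MDL interpolator give the opposite answer on more than $99\%$ of the integers up to $N$. With another choice of $\tQ$, the network reports instead whether its input is divisible by three, again with accuracy above $99\%$. In both cases the fraction of training labels that correctly report primality tends to one.
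\end{example}

\section{Extension to Other Learning Rules}

\subsection{Shortest programs, smallest networks and typical networks}

The attacks make no reference to the description language, and the estimates \eqref{eq:types}, \eqref{eq:rigid} and \eqref{eq:witness} hold for arbitrary fixed functions. So the same corrupted labels defeat other learners as well.

Following \cite{HHV24}, a \emph{binary threshold network} is a fully connected network with layer widths $d_0,d_1,\dots$, in which each neuron of layer $l$ computes $\one\{s\langle W,y\rangle+b>0\}$. Here $y$ is the previous layer, $W\in\{0,1\}^{d_{l-1}}$, $s\in\{-1,0,1\}$, and $b$ is an integer with $-d_{l-1}<b\le d_{l-1}$. Its number of weights is $\sum_ld_ld_{l-1}$. Its input is the string of binary digits of $x$.

\begin{proposition}\label{prop:other}
Theorem~\ref{thm:region} holds, with the same adversary, for each of the following learners.
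\begin{enumerate}
\item[(i)] The shortest interpolating program in a fixed universal language.
\item[(ii)] The interpolating binary threshold network of a given depth with the fewest weights.
\item[(iii)] A uniformly random interpolating parameter vector for a binary threshold network of a given depth, with given hidden widths between $n^{4/5}$ and $n^{9/10}$.
\end{enumerate}
In (ii) and (iii) we assume that $B=2$, that $\tP$ is computed by a binary threshold network of constant depth with $n^{o(1)}$ neurons, and that the learner's depth is a sufficiently large constant. In (iii), ``every interpolator'' is replaced by ``all but a fraction $o(1)$ of the interpolators.'' For (i), Theorems \ref{thm:hidden}, \ref{thm:hijack} and \ref{thm:twopart} hold as well.
\end{proposition}

\begin{proof}
(i) There are fewer than $2^{s+1}$ programs of length at most $s$. A network $G$ is computed by a program of length $|G|+O(\log|G|)$. Nothing else about bit length was used. Failure to halt counts as an output outside $\cY$.

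(ii) We first count the functions computed with at most $w=O(n)$ weights. There are polynomially many choices of widths, and for each of them at most $2^w$ choices of weight matrices. We may sort the neurons of each hidden layer by the pair $(s,b)$, which takes $6d_{l-1}$ values. Since $\min(d_l,d_{l-1})\le\sqrt w$, a layer has at most $\binom{d_l+6d_{l-1}}{d_l}\le(7w)^{6\sqrt w}$ sorted lists. So there are at most $2^{w+o(n)}$ functions.

It remains to build the two interpolators used in the proof. By \cite[Theorem 3.1]{HHV24}, any binary labeling of $n$ distinct points of $\{0,1\}^d$ with $n_1$ ones is fitted by a network of depth $14$ with at most
\[
\log\binom n{n_1}+n^{3/4}(\log n)^{O(1)}+O(d^2\log n)
\]
weights, and with widths at most $n^{3/4}(\log n)^{O(1)}+O(d\log n)$. This replaces Lemma~\ref{lem:memory}.

To look up the seed $z_{a(x)}$, split the digits of $a(x)$ into a row index with $R=2^{\lfloor(3/4)\log n\rfloor}$ values and a column index. A layer of $R$ AND gates indicates the row. A layer of $Ab/R=O(n^{1/4})$ OR gates, whose weights are the bits of $T$, outputs that row of the table. A bounded number of layers of width $O(n^{1/4})$ then select the seed and evaluate $u$. This uses $Ab+o(n)$ weights.

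Place the teacher, the lookup and the memorizing network one after another, carry $x$ and their outputs along, and add the outputs modulo two. The $n^{o(1)}$ carried bits cost $n^{3/4+o(1)}$ further weights. Pad to the required depth with layers of width one. This gives \eqref{eq:short}, and omitting the lookup gives the interpolator needed for part (a).

(iii) Under the uniform distribution on parameters, a function computed by a subnetwork with $w$ weights has probability at least $2^{-w-o(n)}$. Indeed, as in \cite{HHV24}, we may fix these weights and the pairs $(s,b)$ of all $O(n^{9/10})$ neurons, switching the unused neurons off. So the interpolators have mass at least $2^{-nH(\alpha(\tilde Y))-o(n)}$ in part (a), and at least $2^{-n(\kappa+c\delta/4)-o(n)}$ on the event $\mathcal E$ in part (b).

Now integrate \eqref{eq:types} and \eqref{eq:rigid} over the parameters and apply Markov's inequality, with a union bound over $\alpha$ in the first case. With probability $1-o(1)$, the interpolators violating the conclusion have mass at most $2^{-n(H(\alpha(\tilde Y))+\e/2)}$ in part (a), and on $\mathcal E$ at most $2^{-n(\kappa+c\delta/3)}$ in part (b). In both cases this is a vanishing fraction of all interpolators.
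\end{proof}

\subsection{Counting symbols}\label{sec:symbols}

The symbol length of \cite{CS24} charges a full symbol for each binary digit, although there are ten symbols. Our construction and our count then differ by a constant factor, and we do not obtain an exact law. We can still remove the dependence on $N$ and $I$ from the limiting error bound of \cite{CS24}, and show that some dependence on the range of the labels must remain.

\begin{theorem}\label{thm:symbols}
Consider interpolators of minimum symbol length.
\begin{enumerate}
\item[(a)] For fixed $B$, Theorem~\ref{thm:region}(a) holds with $H$ replaced by $(\log10)H$. In particular, changing a fraction $\rho\le1-1/B$ of the labels causes test error at most $C\rho\ln(B/\rho)+o(1)$ with probability $1-o(1)$, where $C$ is an absolute constant.
\item[(b)] Let $\tQ$ be simple and $\e>0$. Suppose that one label may be an arbitrary positive integer. An adversary can change $n^{o(1)}$ labels so that, with probability $1-o(1)$, every such interpolator agrees with $\tQ$ on a fraction at least $1-\e$ of the inputs.
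\end{enumerate}
\end{theorem}

\begin{proof}
(a) Symbol length is at most bit length, and fewer than $10^{s+1}$ networks have symbol length at most $s$. Repeat the proofs of Theorem~\ref{thm:region}(a) and Corollary~\ref{cor:worst}, and use that $\kl(\rho\|q)\ge q/8$ for $q\ge2\rho$.

(b) Take a dyadic $\gamma<\e/2$ and put $\delta=\e/2$. Let $X_1$ be the only carrier, and let the last $w$ points be witnesses, with $w$ chosen below. Choose $\tau$ and a table $T$ for the remaining points as in Theorem~\ref{thm:hijack}(b), so that \eqref{eq:flat} holds. Let $\omega_1$ encode $T$ as in Lemma~\ref{lem:table}, and put $k_T=2^{\tau+1}+\omega_1$. This number determines $T$, and lies between $2^\tau$ and $2^{\tau+2}$. Define $F_T(X_1)=2^{k_T}$. For $x\ne X_1$, let $F_T(x)$ be $\tP(x)$ if $x$ passes $T$, and $\tQ(x)$ otherwise. Label the sample by $F_T$.

To compute $F_T$, start with $y=\one\{x=X_1\}$ and $z=0$, and repeat the layer $(x,y,z)\mapsto(x,2y,z+1)$ exactly $k_T$ times. Then $\omega_1=z-2^{\tau+1}$ is available without being written again. Run the reader as in Lemma~\ref{lem:table}, with output $0$ at $X_1$, and add $y$. This network has symbol length at most $s=\tau+\Delta$, where $\Delta=n^{o(1)}$.

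Consider any description with at most $s$ symbols, of which $j$ are not digits. The product of its nonzero repetition counts is at most $2^{s-j}$, so its expansion has length at most $s2^{s-j}$. A layer whose entries have $\ell$ digits in total multiplies $1+\|\cdot\|_\infty$ by at most $2^\ell$. Hence the logarithm of any positive output is at most $s2^{s-j}+\log(N+1)$. An interpolator has an output with logarithm $k_T>2^\tau$. For large $n$ this forces $j\le\Delta+\log s+1$.

There are at most $2^{s+1}(8s+1)^{\Delta+\log s+1}=2^{\tau+\Delta'}$ such descriptions, where $\Delta'=n^{o(1)}$ does not depend on $w$. The value $G(X_1)$ is compatible with at most one table, so \eqref{eq:witness} holds. Take $w=\lceil\Delta'\log n\rceil$. The union bound gives $2^{\Delta'+1}(1-\delta)^w=o(1)$, which completes the proof.
\end{proof}

\section{Discussion}

The corrupted data in our attacks still determine the target well. For instance, consider minimizing the number of training errors among networks of bit length at most $\sqrt n$. By uniform convergence over this finite class, the test error is at most $2\rho+o(1)$ for any $B$. The MDL learner does worse because it is rewarded for compressing the corrupted labels, and the adversary has arranged that compressing them requires adopting the adversary's predictor.

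\paragraph{Limitations}
Our results are asymptotic and assume uniform inputs. The adversary sees the whole sample, and we do not determine the worst case for noise that is fixed before the sample is drawn. For the symbol length of \cite{CS24}, the exact law remains open, and the attack in Theorem~\ref{thm:symbols}(b) uses one label that is doubly exponential in $n$. Finally, the theorems concern minimal or randomly sampled networks, and say nothing about gradient descent. The hidden attack of Theorem~\ref{thm:hidden} cannot noticeably affect an efficient learner of an efficiently computable target, since such a learner could be used to detect it. Whether a version of the unmasked attack can steer gradient-based training is an open question.

\end{document}
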